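# On the exact regret of search along directions uniformly distributed on the sphere, for $\ell_p$ balls and horizons below the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online minimization of convex functions, 1-Lipschitz in the Euclidean norm, over the unit ball of $\ell_p^n$, $1\le p\le2$, with one directional derivative per step. Let $1/p+1/q=1$, let the number of steps $T$ and the ratio $N=n/T$ tend to infinity, and let $\min\{q,\ln T\}=o(\ln N)$. For directions uniformly distributed on the sphere, the minimax regret is then asymptotically equal to
$$T\,(1-N^{-2/T})^{1/2}(1-N^{-q/T})^{-1/q}.$$
If also $\ln\ln T=o(\ln N)$, then against an adaptive adversary no choice of directions gains more than an absolute constant factor. For $p=1$, no choice of directions improves even the leading constant.

Bibliography: 14 titles.

## 1. Introduction

Let $1\le p\le 2$, let $1/p+1/q=1$, and let $B_p^n$ be the unit ball of $\ell_p^n$. A method that can only measure the derivative along a uniformly random unit vector $e$ usually replaces the gradient $s$ by $n\langle s,e\rangle e$. Gorbunov, Vorontsova and Gasnikov [1] proved that for $n\ge8$
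$$\mathbb E\|n\langle s,e\rangle e\|_q^2\le\sqrt3\,\min\{2q-1,\,32\ln n-8\}\,n^{2/q}\|s\|_2^2 .$$
For gradients of Euclidean norm at most 1, this gives mirror descent on $B_p^n$ a regret of
$$O\big(\min\{q,\ln n\}\,n^{1/q}\sqrt T\big).\tag{1}$$
We ask how far (1) can be improved when $T$ is much smaller than $n$, first by making better use of the same measurements, and then by changing the directions.

The closest earlier results concern two function values per step; Section 4 transfers our results to that model. In 2015, Duchi, Jordan, Wainwright and Wibisono [2] gave a lower bound of order $q^{-1}\min\{n,T\}^{1/q}\sqrt T$ for gradients bounded in mean square. Bounds of the form (1) for nonsmooth functions follow from Shamir's paper [3] of 2017. In 2022, Akhavan, Chzhen, Pontil and Tsybakov [4] used the $\ell_1$-sphere to replace $\min\{q,\ln n\}$ by its square root. In 2025, Janz, El-Mhamdi and Akhavan [5] proved a lower bound of order $n^{1/q}\sqrt T$ for bounded gradients and $T\ge n$. These results leave the dependence on $n$ open for $T\ll n$.

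Our main results are Theorems 1 and 2, which contain the following two cases.

* Let $p=1$, $T\to\infty$ and $\ln T=o(\ln n)$. The minimax regret against an adaptive adversary is $(1+o(1))\,T\sqrt{1-n^{-2/T}}$, and uniform directions attain it.
* Let $p>1$ be fixed and $\ln n\ll T\ll n$. The minimax regret with uniform directions is
$$(1+o(1))\,\sqrt2\,q^{-1/q}\,T^{\frac12+\frac1q}\big(\ln\tfrac nT\big)^{\frac12-\frac1q}.$$
If, say, $T\le n^{0.99}$, then against an adaptive adversary other directions gain at most a factor of 6.

Several of our tools come from elsewhere. The geometric profile (3) is the power allocation of sparse superposition codes [6]. The lower bound of Theorem 1 is a version, for unequal amplitudes, of the impossibility half of the all-or-nothing phenomenon of Reeves, Xu and Zadik [7]. The upper bound follows the Bayesian information method of [8, 9], with a Gaussian test function as in [10]. Theorem 2 uses Arimoto's converse [11, 12], applied to an adversary whose noise follows a power of the posterior distribution.

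## 2. Statement of the problem and formulation of the result

At step $t=1,\dots,T$, an adversary chooses a differentiable convex function $f_t$ with $\|\nabla f_t\|_2\le1$. It knows everything that happened at earlier steps. Simultaneously, the method chooses $x_t\in B_p^n$ and a unit vector $e_t$, and then observes $\langle\nabla f_t(x_t),e_t\rangle$. Both sides may randomize. Put
$$R_T=\inf_{\text{method}}\ \sup_{\text{adversary}}\ \max_{x\in B_p^n}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big).$$
Let $R_T^\circ\ge R_T$ be the same quantity for *spherical* methods. In these, $e_t$ is uniform on the sphere and independent of $x_t$ and of the past. The observations may be processed in any way.

All limits are taken along sequences $(n,T,p)$ with
$$T\to\infty,\qquad N=n/T\to\infty,\qquad \min\{q,\ln T\}=o(\ln N).\tag{2}$$
Put
$$\theta=N^{-2/T},\qquad \gamma_j^2=(1-\theta)\theta^{j-1}\ \ (j\ge1),\qquad \Lambda=\|\gamma\|_q=\frac{(1-N^{-2/T})^{1/2}}{(1-N^{-q/T})^{1/q}}.\tag{3}$$
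For $q=\infty$ the denominator equals 1.

Concentration of measure on the sphere of $\mathbb R^T$ explains (3) informally. A cap of points whose cosine with the pole is at least $a$ has measure about $(1-a^2)^{T/2}$. There are roughly $N^j$ candidate gradients with $j$ nonzero coordinates. So one of them will, by chance, have squared correlation $1-\theta^j$ with the vector of $T$ answers. A mean gradient should therefore stay invisible if, for every $j$, the squares of its $j$ largest coordinates sum to less than $1-\theta^j$. The vector $\gamma$ is extremal for all these constraints at once.

We first prove two lemmas. For $0<a<1$ put
$$\mathcal C(a)=-\tfrac12\ln(1-a^2),\qquad Q_a(s,y)=\exp\Big(\mathcal C(a)+\frac{2asy-a^2s^2-a^2y^2}{2(1-a^2)}\Big).$$
Thus $Q_a(s,\cdot)$ is the density of $\mathcal N(as,1-a^2)$ with respect to $\mathcal N(0,1)$. The power series of $\mathcal C$ gives
$$\mathcal C(a)\ge a^2/2,\qquad \mathcal C(\mu a)\le\mu^2\mathcal C(a)\quad(0\le\mu\le1).\tag{4}$$
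Below, $\varepsilon\in(0,1/10)$ is fixed and is sent to zero after the limit (2). Gaussian concentration, Pinsker's inequality and the variational formula for relative entropy can be found in [13].

**Lemma 1.** *Let $(s,y)$ be a centred Gaussian pair with $\mathbb Es^2=1$ and $\mathbb Esy=\rho\in[-1,1]$. Then $\mathbb EQ_a(s,y)=1/(1-a\rho)$. If moreover $\mathbb Ey^2=1$ and $\rho=a$, then $\mathbb EQ_a(s,y)^\mu\le\exp(\mu(1+\mu)\mathcal C(a))$ for $0\le\mu\le1$.*

**Proof.** Let $\Gamma$ be the covariance matrix of the pair, and let
$$A=\frac1{1-a^2}\begin{pmatrix}a^2&-a\\-a&a^2\end{pmatrix}.$$
Since $A$ has only one negative eigenvalue, $\mathbb EQ_a^\mu=\exp(\mu\mathcal C(a))\det(\mathrm{Id}+\mu\Gamma A)^{-1/2}$ whenever the determinant is positive. For $\mu=1$ the determinant is $(1-a\rho)^2/(1-a^2)$, whatever $\mathbb Ey^2$ is. In the second case it is $1-\mu^2a^2$, and (4) applies. ∎

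**Lemma 2.** *Let $v,g$ be random vectors in the Euclidean unit ball, with $v$ taking finitely many values. Let $(u,\zeta)\in\mathbb R^n\times\mathbb R$ be standard Gaussian and independent of $(v,g)$. Put $y=\langle g,u\rangle+\sqrt\varepsilon\,\zeta$. Let $\mathcal I$ be the mutual information between $v$ and $(u,y)$, and let $D^2=\mathbb E\|\mathbb E[v\,|\,u,y]-\mathbb Ev\|_2^2$. Then for every $a\in(0,1)$*
$$\mathbb E\langle v,g-\mathbb Eg\rangle\le(1+3\varepsilon)a+\frac{1-a^2}{a}\big(\mathcal I-\mathcal C(a)\big)+\frac{4D}{\sqrt\varepsilon},\tag{5}$$
$$\mathbb E\langle v,g-\mathbb Eg\rangle\le11\sqrt{\mathcal I/\varepsilon}.\tag{6}$$

**Proof.** Let $P$ be the orthogonal projector onto the span of $\mathbb Ev$ and of the eigenvectors of $\mathbb Evv^\top$ with eigenvalues above $\varepsilon$. Its rank is at most $2/\varepsilon$. The vector $w=v-Pv$ satisfies $\mathbb Ew=0$ and $\mathbb Eww^\top\preceq\varepsilon\,\mathrm{Id}$. With $H=\mathbb E(v-\mathbb Ev)g^\top$, the left side of (5) equals $\mathbb E\langle w,g\rangle+\operatorname{tr}PH$.

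First, we bound $\mathbb E\langle w,g\rangle$. Take an independent standard normal $\eta$ and put $s=\langle w,u\rangle+(1-\|w\|_2^2)^{1/2}\eta$. Define $s'$ in the same way from $u$ and an independent copy $(w',\eta')$ of $(w,\eta)$. The variable $\rho=\langle w',g\rangle$ satisfies $|\rho|\le1$, $\mathbb E\rho=0$ and $\mathbb E\rho^2\le\varepsilon$. Hence
$$\begin{aligned}\mathcal I&\overset{①}{\ge}\mathbb E\ln Q_a(s,y)-\ln\mathbb EQ_a(s',y)\\&\overset{②}{\ge}\mathcal C(a)+\frac{a}{1-a^2}\Big(\mathbb E\langle w,g\rangle-a-\frac{a\varepsilon}2\Big)-\ln\mathbb E\frac1{1-a\rho}.\end{aligned}$$
Here ① is the variational formula. Step ② uses $\mathbb Es^2=1$, $\mathbb Ey^2\le1+\varepsilon$, and Lemma 1 conditionally on $(w',g)$. Since $(1-a\rho)^{-1}\le1+a\rho+a^2\rho^2/(1-a)$, the last logarithm is at most $a^2\varepsilon/(1-a)$. Rearranging bounds $\mathbb E\langle w,g\rangle$ by the first two terms of (5).

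Second, we bound $\operatorname{tr}PH$. Since $\mathbb E[(v-\mathbb Ev)y\,|\,u]=Hu$,
$$\|H\|_F^2=\mathbb E\big[\langle\mathbb E[v\,|\,u,y]-\mathbb Ev,Hu\rangle\,y\big]\le D\big(\mathbb E\|Hu\|_2^4\,\mathbb Ey^4\big)^{1/4}\le\sqrt6\,D\|H\|_F.$$
So $\operatorname{tr}PH\le\sqrt{2/\varepsilon}\,\|H\|_F\le4D/\sqrt\varepsilon$, which proves (5).

Inequality (6) is trivial if $\mathcal I=0$ or $\mathcal I\ge1$. Otherwise take $a=\sqrt{\mathcal I}$ in (5) and use Pinsker's inequality in the form $D^2\le2\mathcal I$. ∎

**Theorem 1.** *Under (2),*
$$R_T^\circ=(1+o(1))\,T\Lambda .$$
*The lower bound already holds for independent identically distributed linear losses. Moreover, for independent identically distributed $f_t$, the minimax expected error of spherical methods in minimizing $\mathbb Ef_1$ over $B_p^n$ is $(1+o(1))\Lambda$.*

**Proof.** Steps 1–3 give the upper bound, and Steps 4 and 5 give the lower bound.

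*Step 1: reduction to a Bayesian problem.* Put $g_t=-\nabla f_t(x_t)$. By convexity it suffices to bound $\mathbb E\sum_t\langle g_t,x-x_t\rangle$, which we call the payoff. The method multiplies $e_t$ by an independent radius to obtain a standard Gaussian vector $u_t$. It adds noise of its own and records $y_t=\langle g_t,u_t\rangle+\sqrt\varepsilon\zeta_t$. Let $\mathcal F_t$ be generated by $(u_s,y_s)_{s\le t}$.

A *rule* specifies each $x_t\in B_p^n$ as a Borel function of $(u_s,y_s)_{s<t}$. A *scenario* consists of a point $x\in B_p^n$ and a law of $(g_t,u_t,\zeta_t)_{t\le T}$ with two properties: $\|g_t\|_2\le1$, and $(u_t,\zeta_t)$ is standard Gaussian and independent of the collection formed by $g_t$ and the earlier variables. Any adversary playing against any rule produces such a law. So it suffices to find a rule whose payoff is small in every scenario.

In each scenario the record $(u_t,y_t)_{t\le T}$ has a Lebesgue density. The payoff is therefore affine and weak\* continuous on the set of rules, which is a convex weak\* compact subset of $L_\infty$. For a family of continuous affine functions on a compact convex set, the minimum of their supremum equals the supremum of the minima of their finite convex combinations [14]. So it suffices to find a good rule for each finite mixture of scenarios.

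Fix such a mixture, and let $\omega$ be the random scenario. Put $m_t=\mathbb E[g_t|\mathcal F_{t-1}]$, and let $x_t$ maximize $\langle m_t,\cdot\rangle$ over $B_p^n$. The payoff is at most
$$\mathbb E\sum_t\langle x(\omega),g_t-m_t\rangle\le\mathbb E\|z\|_q,\qquad z=\mathbb E\Big[\sum_t(g_t-m_t)\,\Big|\,\omega\Big].\tag{7}$$

*Step 2: the largest coordinates of $z$.* Suppose that a unit vector $v(\omega)$ takes at most $\exp(T\mathcal C(a))$ values. Apply (5) at each step, conditionally on $\mathcal F_{t-1}$. By the chain rule, the expected informations sum to at most $T\mathcal C(a)$. By orthogonality of martingale increments, the expected values of $D^2$ sum to at most 1. Hence
$$\mathbb E\sum_t\langle v,g_t-m_t\rangle\le(1+3\varepsilon)aT+4\sqrt{T/\varepsilon}.\tag{8}$$

Let $\|z\|_{(j)}$ be the Euclidean norm of the $j$ coordinates of $z$ that are largest in absolute value. For $1\le j\le n$ put
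$$L_j=j\ln\frac{9n}{\varepsilon j},\qquad a_j^2=1-\exp(-2L_j/T),\qquad \Xi=\max_j\frac{\|z\|_{(j)}}{a_j}.$$
The numbers $a_j$ increase, and $Ta_1^2\ge\frac12\min\{T,\ln n\}\ge\frac12\ln T$. Taking $\varepsilon$-nets on coordinate subspaces gives sets $\mathcal V_j$ of at most $\binom nj(3/\varepsilon)^j\le\exp L_j$ unit vectors with $\max_{v\in\mathcal V_j}\langle v,z\rangle\ge(1-\varepsilon)\|z\|_{(j)}$ for all $z$.

Group the indices $j$ by the integer part of $\log_{1+\varepsilon}(1/a_j)$, and keep the largest index of each group. This leaves $G=O_\varepsilon(\ln T)$ indices. We can choose a kept index $J(\omega)$ and a vector $v(\omega)\in\mathcal V_J$ with
$$\langle v,z\rangle/a_J\ge\frac{1-\varepsilon}{1+\varepsilon}\,\Xi .$$
Put $m_t^J=\mathbb E[g_t|\mathcal F_{t-1},J]$ and $b_t=\frac{a_1}{a_J}\mathbb E[v|\mathcal F_{t-1},J]$. Then
$$\begin{aligned}\mathbb E\frac{\langle v,z\rangle}{a_J}&=\mathbb E\sum_t\frac{\langle v,g_t-m_t^J\rangle}{a_J}+\frac1{a_1}\mathbb E\sum_t\langle b_t,g_t-m_t\rangle\\&\overset{①}{\le}(1+3\varepsilon)T+\frac{4\sqrt{T/\varepsilon}}{a_1}+\frac{11\sqrt{T(\ln G)/\varepsilon}}{a_1}.\end{aligned}$$
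In ①, the first sum is bounded by (8) conditionally on $J$. The second is bounded by (6) and the Cauchy–Schwarz inequality: given $\mathcal F_{t-1}$, the vector $b_t$ is a function of $J$, so the expected informations sum to at most $\ln G$. The last two terms are $o(T)$, and therefore
$$\mathbb E\,\Xi\le(1+O(\varepsilon)+o(1))\,T.\tag{9}$$

*Step 3: passage to the $q$-norm.* Let $j_0=TN^{-\varepsilon}$. For $j\ge j_0$ and large $N$ we have $L_j\le(1+2\varepsilon)j\ln N$, whence $a_j^2\le(1+2\varepsilon)(1-\theta^j)$. For $j<j_0$ we use $a_j^2\le2L_j/T$.

Put $c_j^2=2(L_j-L_{j-1})/T$ for $j<j_0$, where $L_0=0$, and put $c_j=0$ otherwise. Then for every $j$
$$\|z\|_{(j)}^2\le\Xi^2\sum_{i\le j}\big((1+2\varepsilon)\gamma_i^2+c_i^2\big).$$
Weak majorization and the triangle inequality in $\ell_{q/2}$ give
$$\|z\|_q^2\le\Xi^2\big((1+2\varepsilon)\Lambda^2+\|c\|_q^2\big).\tag{10}$$

We claim that $\|c\|_q=o(\Lambda)$. If $j_0\le1$, then $c=0$. Otherwise $T>N^\varepsilon$, so $q=o(\ln N)$ by (2). In this case
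$$c_j^2\le\frac{2L_j}{jT}\le\frac2T\Big(2\ln N+\ln\frac{j_0}j\Big),\qquad\sum_{j<j_0}\Big(\ln\frac{j_0}j\Big)^{q/2}\le j_0\int_0^1\Big(\ln\frac1x\Big)^{q/2}dx\le j_0\,q^{q/2}.$$
Thus $\|c\|_q^2=O(j_0^{2/q}\ln N/T)$. On the other hand, (3) gives $\Lambda^2\ge\frac{\ln N}T\big(\frac T{q\ln N}\big)^{2/q}$. The ratio is $O\big((qN^{-\varepsilon}\ln N)^{2/q}\big)=o(1)$, as claimed.

Now (7), (9) and (10) give the upper bound on $R_T^\circ$. Averaging the points $x_t$ gives the upper bound on the optimization error.

*Step 4: the hard losses.* Let $k$ be the least integer with $\theta^k\le\varepsilon^2$. Then $k=o(T)$ and $\gamma_k\ge\varepsilon\gamma_1$. Put $\beta_j=\sqrt{1-\varepsilon}\,\gamma_j$ for $j\le k$, and $\sigma^2=1-\|\beta\|_2^2$. The tail $(\gamma_j)_{j>k}$ is a copy of $\theta^{k/2}\gamma$, so
$$\|\beta\|_q\ge(1-\varepsilon)^{3/2}\Lambda,\qquad\gamma_1k^{1/q}\le\Lambda/\varepsilon.\tag{11}$$
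For $S\subset\{1,\dots,k\}$ write $\beta_S^2=\sum_{j\in S}\beta_j^2$. This is at most $(1-\varepsilon)(1-\theta^{|S|})$, so (4) gives
$$T\,\mathcal C(\beta_S)\le(1-\varepsilon)|S|\ln N.\tag{12}$$

Take $k$ disjoint blocks of $M=\lceil N\rceil$ coordinates; $n'\ge n/2$ coordinates remain. Choose $X=(i_1,\dots,i_k)$ uniformly, with $i_j$ in block $j$. Let $h=h_X$ have the entry $\beta_j$ at position $i_j$ and zeros elsewhere.

Let $\xi_t$ be independent standard Gaussian vectors on the remaining coordinates, conditioned on $\|\xi_t\|_2\le(1+\varepsilon)\sqrt{n'}$. The losses
$$f_t(x)=-(1+\varepsilon)^{-2}\big\langle h+(1+\varepsilon)\sigma\xi_t/\sqrt{n'},\,x\big\rangle$$
are admissible. Given $X$, they are independent and identically distributed.

We may give the method the Gaussian vectors $u_t$ in place of $e_t$. Removing the conditioning on $\xi_t$ changes the joint law by $o(1)$ in total variation. After rescaling, the method then sees $\langle h,u_t\rangle$ plus Gaussian noise of variance $(1+\varepsilon)^2\sigma^2\|u_t'\|_2^2/n'$, where $u_t'$ is the part of $u_t$ outside the blocks. With probability $1-o(1)$, all $T$ of these variances are at least $\sigma^2$. Up to $o(1)$ in total variation, the data can therefore be simulated from
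$$U\quad\text{and}\quad Y=Uh+\sigma W,$$
where $U\in\mathbb R^{T\times kM}$ and $W\in\mathbb R^T$ are standard Gaussian. Hence every $\hat x\in B_p^n$ computed from the data satisfies
$$\mathbb E\langle h,\hat x\rangle\le\mathbb E\|\bar h\|_q+o(\Lambda),\qquad\bar h=\mathbb E[h\,|\,U,Y].\tag{13}$$

*Step 5: the posterior mean is small.* Let $\mathcal L_x$ be the density of $\mathcal N(Uh_x,\sigma^2\mathrm{Id})$ with respect to $\mathcal N(0,\mathrm{Id})$, evaluated at $Y$. Then $\mathcal L=M^{-k}\sum_x\mathcal L_x$ is the density of $(U,Y)$ with respect to the standard Gaussian law, so $\mathbb E\mathcal L^{-1}=1$.

Draw $X'=(i_1',\dots,i_k')$ from the posterior and put $\mathcal S=\{j:i_j'=i_j\}$. For nonempty $S$, let $Z_S=M^{-k}\sum\mathcal L_x$, where the sum runs over those $x$ that agree with $X$ exactly on $S$. Then $\mathbb P(\mathcal S=S\,|\,X,U,Y)=Z_S/\mathcal L\le1$.

Condition on $X$, on $Y$ and on the columns $i_1,\dots,i_k$ of $U$. The other columns remain independent and standard Gaussian, and integrating them out gives
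$$\mathbb E[Z_S\,|\,\cdot\,]\le M^{-|S|}\prod_{t=1}^TQ_{\beta_S}(s_t,Y_t),\qquad s_t=\beta_S^{-1}\sum_{j\in S}\beta_jU_{t,i_j}.$$
The pairs $(s_t,Y_t)$ are independent and Gaussian, with unit variances and correlation $\beta_S$. Therefore
$$\mathbb P(\mathcal S=S)\le\mathbb E\Big(\frac{Z_S}{\mathcal L}\Big)^{\varepsilon/2}\overset{①}{\le}(\mathbb EZ_S^\varepsilon)^{1/2}\overset{②}{\le}\Big(N^{-\varepsilon|S|}\exp\big(\varepsilon(1+\varepsilon)T\mathcal C(\beta_S)\big)\Big)^{1/2}\overset{(12)}{\le}N^{-\varepsilon^3|S|/2}.$$
Here ① follows from the Cauchy–Schwarz inequality and $\mathbb E\mathcal L^{-\varepsilon}\le1$, and ② from Jensen's inequality and Lemma 1.

Put $\Delta=N^{\varepsilon^3/4}$. Summing over $S$ gives $\mathbb E\Delta^{|\mathcal S|}\le(1+1/\Delta)^k$. By Jensen's inequality, $\mathbb E|\mathcal S|\le k/\Delta$ for large $N$.

The entries of $\bar h$ are $\beta_j\pi_j(i)$, where $\pi_j$ is the posterior law of $i_j$. Also, $\mathbb E\sum_{j,i}\pi_j(i)^2=\mathbb E|\mathcal S|$. With $r=\min\{q,\ln T\}\ge2$ we obtain
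$$\mathbb E\|\bar h\|_q\le(\mathbb E\|\bar h\|_r^r)^{1/r}\le\gamma_1(k/\Delta)^{1/r}\le3\gamma_1k^{1/q}\Delta^{-1/r}=o(\Lambda),$$
by (11) and (2).

Since $\max_{x\in B_p^n}\langle h,x\rangle=\|\beta\|_q$, (11) and (13) show that every $\hat x$ has expected error at least $(1-O(\varepsilon)-o(1))\Lambda$. This applies in particular to each $x_t$, which is independent of $\xi_t$. Summing over $t$ and fixing a value of $X$ that is at least as hard as the average completes the proof. ∎

## 3. Arbitrary directions

A method that chooses its directions can concentrate on the coordinates it suspects, so the adversary's noise has to follow the method's beliefs. To obtain the exact constant, we control a power sum of the posterior probabilities.

**Lemma 3.** *There is $c_\varepsilon>0$ with the following property. Let $0<a\le\sqrt{1-\varepsilon}$, $\lambda=c_\varepsilon/\ln(2/a)$ and $\alpha=1+\lambda$. Let $\varphi_s$ be the density of $\mathcal N(as,1-a^2)$. Then $\lambda\le\varepsilon$, and every random variable $s$ with $\mathbb Es^2\le1$ satisfies*
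$$\int\big(\mathbb E\varphi_s(y)^\alpha\big)^{1/\alpha}dy\le\exp\Big(\frac\lambda\alpha(1+7\varepsilon)\,\mathcal C(a)\Big).$$

**Proof.** Take $c_\varepsilon\le\varepsilon\ln2$, so that $\lambda\le\varepsilon$. Put $\delta=\varepsilon a^2$. Let $\psi$ be the mixture of the standard normal and standard Cauchy densities with weights $1-\delta$ and $\delta$. By Hölder's inequality, the left side is at most $(\mathbb EF(s))^{1/\alpha}$, where $F(s)=\int\varphi_s^\alpha\psi^{-\lambda}dy$.

Put $\tau=\lambda a^2s^2$ and
$$F_0=(1-\delta)^{-\lambda}(1+\lambda a^2)^{-1/2}\exp(\lambda\mathcal C(a)).$$
By (4), $F_0\ge1$. We show that
$$F(s)\le F_0\big(1+(1+2\varepsilon)\tau/2\big).\tag{14}$$

If $\tau\le\varepsilon$, keep only the normal part of $\psi$. The Gaussian integral gives
$$F(s)\le F_0\exp\Big(\frac{\alpha\tau}{2(1+\lambda a^2)}\Big),$$
and (14) follows from $\exp x\le1+x+x^2$ on $[0,1]$.

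If $\tau>\varepsilon$, keep only the Cauchy part. Then $\varphi_s(y)/\psi(y)\le2(1+y^2)/(\delta\sqrt\varepsilon)$, and Jensen's inequality gives
$$F(s)\le\Big(\frac{2(2+a^2s^2)}{\delta\sqrt\varepsilon}\Big)^\lambda\le\Big(\frac4{\lambda\delta\sqrt\varepsilon}\Big)^\lambda(1+\tau/2)^\lambda .$$
The first factor tends to 1 as $c_\varepsilon\to0$, uniformly in $a$. Choose $c_\varepsilon$ so small that it is at most $(1+\varepsilon/2)^{1-\lambda}$. Then $F(s)\le1+\tau/2$, and (14) holds again.

Averaging (14) gives $\ln\mathbb EF(s)\le\lambda\big(\mathcal C(a)+2\delta+\lambda a^4/4+\varepsilon a^2\big)\le\lambda(1+7\varepsilon)\mathcal C(a)$. ∎

**Theorem 2.** *Assume (2).*

*(a) If $q/\ln T\to\infty$, and in particular if $p=1$, then $R_T=(1+o(1))\,T\Lambda$.*

*(b) If $\ln\ln T=o(\ln N)$, then $(\frac16-o(1))\,T\Lambda\le R_T\le(1+o(1))\,T\Lambda$.*

*The lower bounds hold for linear losses chosen by an adaptive adversary.*

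**Proof.** The upper bounds follow from Theorem 1. For the lower bounds, let $\kappa=1$ in case (a) and $\kappa=\lceil T/(2\ln N)\rceil$ in case (b). Put
$$k=2\kappa-1,\qquad a^2=(1-9\varepsilon)(1-\theta^\kappa),\qquad d=8\varepsilon^{-2}\ln T,$$
and take $\lambda$ and $\alpha$ from Lemma 3. In case (a), condition (2) gives $\ln T=o(\ln N)$, and $\ln(2/a)=O(\ln T)$. In case (b), $a$ is bounded away from zero. So in both cases
$$k=o(T),\qquad\ln d=o(\ln N),\qquad\lambda\kappa\ln N\to\infty.\tag{15}$$

*Step 1: the adversary.* Take $k$ disjoint blocks of $M=\lceil N\rceil$ coordinates. Let $\mathcal V$ consist of the $M^k$ unit vectors with one entry $k^{-1/2}$ in each block and zeros elsewhere. The adversary draws $v$ uniformly from $\mathcal V$. The comparison point is $x_*=k^{1/q-1/2}v\in B_p^n$.

Let $\pi_{t-1}$ be the posterior law of $v$ given the method's information before step $t$, including its random seed. This law depends only on the earlier directions and answers, so the adversary can compute it. Let $\nu$ be the probability law proportional to $\pi_{t-1}^\alpha$.

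Let $P_t$ be the orthogonal projector onto the span of $\mathbb E_{\pi_{t-1}}v$ and of the eigenvectors of $\mathbb E_\nu vv^\top$ with eigenvalues above $1/d$. Its rank is at most $d+1$. With a fresh standard Gaussian vector $\xi_t$, put
$$\Sigma_t=(\mathrm{Id}-P_t)\,\mathbb E_\nu[vv^\top]\,(\mathrm{Id}-P_t),\qquad g_t=a(v-P_tv)+\sqrt{1-a^2}\,\Sigma_t^{1/2}\xi_t,$$
and $f_t=-\langle g_t,\cdot\rangle$. The bound on the gradient is enforced in Step 3. Given the method's information, $g_t$ has mean zero. Hence
$$\mathbb E\langle g_t,x_*-x_t\rangle=a\,k^{1/q-1/2}\,\big(1-\mathbb E\|P_tv\|_2^2\big).\tag{16}$$

*Step 2: the projection $P_tv$ stays short.* Let $\sigma^2=\langle\Sigma_te_t,e_t\rangle$. If $\sigma=0$, the answer is almost surely zero and the posterior does not change. Otherwise, given $v$, the variable $\langle g_t,e_t\rangle/\sigma$ has density $\varphi_s$, where $s=\langle v-P_tv,e_t\rangle/\sigma$. Whichever direction was chosen, $\mathbb E_\nu s^2=1$.

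By Bayes' formula, the conditional expectation of $\|\pi_t\|_\alpha$ equals $\|\pi_{t-1}\|_\alpha\int(\mathbb E_\nu\varphi_s^\alpha)^{1/\alpha}dy$. By (4), $(1+7\varepsilon)T\mathcal C(a)\le(1-2\varepsilon)\kappa\ln N$. Lemma 3 therefore gives
$$\mathbb E\|\pi_t\|_\alpha\le\big(M^{-k}N^{(1-2\varepsilon)\kappa}\big)^{\lambda/\alpha},\qquad t\le T.\tag{17}$$

Call coordinate $i$ *exposed* at step $t$ if $(P_t)_{ii}>\varepsilon^2/k$. At most $k(d+1)/\varepsilon^2$ coordinates are exposed. Let $\mathcal B_t$ be the set of vectors in $\mathcal V$ whose support contains at least $\kappa$ exposed coordinates. A union bound over sets of $\kappa$ blocks gives, for large $N$,
$$\frac{|\mathcal B_t|}{M^k}\le\frac1{\kappa!}\Big(\frac{k(d+1)}{\varepsilon^2M}\Big)^\kappa\le\Big(\frac{6(d+1)}{\varepsilon^2N}\Big)^\kappa\overset{(15)}{\le}N^{-(1-\varepsilon)\kappa}.$$
Consequently, uniformly in $t$,
$$\mathbb P(v\in\mathcal B_t)=\mathbb E\,\pi_{t-1}(\mathcal B_t)\overset{①}{\le}\mathbb E\big[\|\pi_{t-1}\|_\alpha|\mathcal B_t|^{\lambda/\alpha}\big]\overset{(17)}{\le}N^{-\varepsilon\kappa\lambda/\alpha}\overset{(15)}{\longrightarrow}0,$$
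where ① is Hölder's inequality.

If $v\notin\mathcal B_t$, split $v$ into its exposed and unexposed parts. This gives
$$\|P_tv\|_2\le\sqrt{\frac{\kappa-1}k}+k\cdot\frac1{\sqrt k}\cdot\frac\varepsilon{\sqrt k},$$
and so $1-\|P_tv\|_2^2\ge\kappa/k-3\varepsilon$. Since $\kappa/k\ge1/2$, (16) shows that the expected regret is at least
$$(1-O(\varepsilon)-o(1))\;T\sqrt{1-\theta^\kappa}\;\frac\kappa k\;k^{1/q-1/2}.\tag{18}$$

*Step 3: bounded gradients.* Given $v$ and the past, $\mathbb E\|g_t\|_2^2\le1$, and $\|g_t\|_2$ is a $d^{-1/2}$-Lipschitz function of $\xi_t$. Gaussian concentration gives
$$\mathbb P(\|g_t\|_2>1+\varepsilon)\le\exp(-\varepsilon^2d/2)=T^{-4}.$$
Let the adversary use $g_t/(1+\varepsilon)$ until the first violation, and the zero function from that step on. Apart from the factor $1+\varepsilon$, this changes the expected regret by at most $2T\cdot T^{-3/2}$, by the Cauchy–Schwarz inequality. The change is negligible, because (18) is at least of order $\sqrt T$. Fixing a suitable value of $v$ shows that (18) is a lower bound for $R_T$.

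*Step 4: comparison with $\Lambda$.* In case (a), the main term of (18) is $T\gamma_1$. Moreover $1\le\Lambda/\gamma_1\le(1-\theta)^{-1/q}\le T^{1/q}\to1$.

In case (b), $\theta^\kappa\le\exp(-1)$ and $\kappa(1-\theta)\le2$. Since $\|\gamma\|_2=1$, we have $\Lambda\le\gamma_1^{1-2/q}\le(2/\kappa)^{1/2-1/q}$. As $k\le2\kappa$, the main term of (18) is at least $\frac14\sqrt{1-\exp(-1)}\;T\Lambda>\frac16T\Lambda$. ∎

## 4. Concluding remarks

*Two function values.* Both theorems remain true if the method observes $f_t(x_t)$ and $f_t(x_t+\mu e_t)$, with a step $\mu>0$ of its choice.

For the lower bounds, add to each linear loss an independent constant, uniform on $[-B,B]$. As $B\to\infty$, the two values can be simulated from their difference with vanishing error in total variation.

For the upper bound, replace the point $x_t$ of the rule by $\tilde x_t=(1-\eta)x_t+\eta w_t$, where $w_t$ is uniform in $B_p^n$. This costs at most $2\eta T$. The quotient $D(x)=(f_t(x+\mu e_t)-f_t(x))/\mu$ satisfies
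$$|D|\le1,\qquad D(x-\mu e_t)\le\langle\nabla f_t(x),e_t\rangle\le D(x).$$
Its mean absolute error at $\tilde x_t$ is therefore at most twice the total variation distance between the laws of $\eta w_t$ and $\eta w_t-\mu e_t$, for fixed $e_t$. This tends to zero with $\mu$, uniformly in $f_t$ and $e_t$. Because the method adds the noise $\sqrt\varepsilon\zeta_t$, the law of the whole game then converges in total variation. It remains to let $\mu\to0$ and then $\eta\to0$.

*Limitations.* The method in Theorem 1 comes from a minimax argument, and we do not give an efficient implementation. The lower bounds concern losses that change from step to step, so they do not apply to the noiseless minimization of a single smooth function. The exact constant for arbitrary directions and fixed $p>1$ is not determined here. Neither are the asymptotics outside (2), for example when $T$ is proportional to $n$.

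## References

1. E. A. Gorbunov, E. A. Vorontsova, A. V. Gasnikov. On the upper bound for the expectation of the norm of a vector uniformly distributed on the sphere and the phenomenon of concentration of uniform measure on the sphere // arXiv preprint, April 2018.
2. J. C. Duchi, M. I. Jordan, M. J. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations // IEEE Trans. Inform. Theory. 2015. Vol. 61. P. 2788–2806.
3. O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback // J. Mach. Learn. Res. 2017. Vol. 18. P. 1–11.
4. A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback // arXiv:2205.13910.
5. D. Janz, E.-M. El-Mhamdi, A. Akhavan. High-probability zeroth-order online convex optimisation beyond Euclidean geometry // arXiv:2509.21484.
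6. A. Joseph, A. R. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$ // IEEE Trans. Inform. Theory. 2014. Vol. 60.
7. G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression // COLT. 2019.
8. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling // J. Mach. Learn. Res. 2016. Vol. 17.
9. S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension // arXiv:1502.06398.
10. A. Lapidoth. Nearest neighbor decoding for additive non-Gaussian noise channels // IEEE Trans. Inform. Theory. 1996. Vol. 42.
11. S. Arimoto. On the converse to the coding theorem for discrete memoryless channels // IEEE Trans. Inform. Theory. 1973. Vol. 19.
12. Y. Polyanskiy, S. Verdú. Arimoto channel coding converse and Rényi divergence // Allerton Conference. 2010.
13. S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, 2013.
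14. K. Fan. Minimax theorems // Proc. Nat. Acad. Sci. USA. 1953. Vol. 39. P. 42–47.
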